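# The free energy of a periodic three-dimensional Ising model is NEXP-hard at bounded temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that there is a periodic assignment of couplings $-1,0,+1$ to the edges of the cubic lattice for which computing the free energy per site is NEXP-hard. The model is fixed. The only inputs are the inverse temperature, which lies in a fixed compact subinterval of $(0,\infty)$, and the number of digits required. Earlier hardness results in the thermodynamic limit need hard constraints or a temperature that vanishes.

Unconditionally, computing this free energy to accuracy $\varepsilon$ takes time $\varepsilon^{-\Omega(1)}$. It therefore has no formula that can be evaluated as efficiently as Onsager's. Time polynomial in $1/\varepsilon$ is impossible unless $\mathsf{EXP}=\mathsf{NEXP}$, although it is possible for every periodic zero-field Ising model on the square lattice. Under a stronger hypothesis, the exponential cost of the block decomposition method is unavoidable up to the power of $1/\varepsilon$.

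The proof stores bits in the phases of three families of intersecting ferromagnetic planes. The planes are joined by couplings that cancel at one temperature, and the distance from that temperature encodes the instance.

## I. Introduction

When the potentials of a Markov random field (MRF) on a grid repeat periodically, its normalized log-partition function has a limit, the free energy. Jung and Shah [1] derive both the existence and the computability of this limit from their approximate inference algorithm: cut the grid into blocks of side $O(1/\varepsilon)$ and solve each block exactly. With dynamic programming inside the blocks, accuracy $\varepsilon$ costs $2^{O(\varepsilon^{-(d-1)})}$ in dimension $d$.

For arbitrary potentials one expects such a cost, since a hard instance can be written into them. A fixed periodic model leaves no place to write an instance, and at positive temperature every local constraint fails at a positive density. This paper asks whether the free energy of such a model can nevertheless be hard to compute.

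### A. Previous work

Time polynomial in $1/\varepsilon$ is known in special cases. These include planar zero-field Ising models [2], ferromagnetic Ising models (with randomization) [3], and models with strong spatial mixing [4]. Helmuth, Perkins and Regts [5] discuss the general problem of minimizing the dependence on $\varepsilon$. Onsager's solution of the square-lattice ferromagnet [6] does much better: it gives $k$ digits in time polynomial in $k$.

Barahona [7] and Istrail [8] proved NP-hardness for three-dimensional and other non-planar Ising models. Their couplings vary from edge to edge with the instance, so their results do not concern the free energy of a periodic model. McCoy [9] discusses the suggestion that intractability extends to the free energy per site of a homogeneous lattice. The fixed-temperature hardness of Sly and Sun [10] takes the graph as input.

The closest results concern zero temperature. Gottesman and Irani [11] showed that tiling an $N\times N$ square with a fixed tile set is NEXP-complete. Aharonov and Irani [12] and Watson and Cubitt [13] proved that the ground state energy density of a fixed Hamiltonian is hard to compute. Hardness passes to the free energy if the inverse temperature grows with the input [14]. With hard constraints, the entropy can be uncomputable [15]. We know of no earlier hardness result for a fixed periodic model whose weights stay bounded away from $0$ and $\infty$.

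### B. Contributions

We construct a periodic Ising model on $\mathbb Z^3$, with nearest-neighbor couplings in $\{-1,0,1\}$ and no field, whose free energy is NEXP-hard to compute on a bounded range of temperatures (Theorem 2). This gives three lower bounds on the time needed for accuracy $\varepsilon$ (Corollary 1):

- $\varepsilon^{-c}$ for some $c>0$, unconditionally;
- more than any power of $1/\varepsilon$, unless $\mathsf E=\mathsf{NE}$;
- $2^{\varepsilon^{-c}}$, if some language in $\mathsf{NE}$ needs doubly exponential time.

By [2] and [3], the second bound fails in dimension two, and it fails for randomized algorithms if negative couplings are forbidden. Some assumption is also needed for it, because $\mathsf P=\mathsf{NP}$ would give time polynomial in $1/\varepsilon$ by approximate counting [16].

The construction has three parts. First, we encode a computation in three sequences $a_i$, $b_j$, $c_{i+j}$ that are tested against each other at all pairs $(i,j)$. A real parameter $t$ selects the instance. Second, we store each bit of each sequence in the phase of a ferromagnetic plane. Since the data are one-dimensional, these planes fit in $\mathbb Z^3$. Third, we join the planes by gadgets whose effective couplings vanish to high order at one temperature. Near it, the first-order change in the free energy is exactly the zero-temperature optimization problem of the first part. Thermal noise only multiplies that problem by a known constant.

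Several ingredients have precedents. Extra dimensions are used to protect a structure from noise in [17], [18]. Temperature-dependent effective couplings come from the decoration transformation [19], and gadgets for multi-spin terms appear in [20]. Our counters are in the spirit of Kari's use of Beatty sequences [21]. The estimate on magnetization profiles is a quantitative form of an argument of Lebowitz [22].

### C. Outline

Section II gives definitions and the facts we need about the square lattice. Section III presents the problem on three sequences. Section IV builds a periodic graph from it, and Section V estimates the free energy of that graph. Section VI embeds the graph in the cubic lattice and proves the main theorem. Two lemmas are proved in the appendices.

## II. Preliminaries

### A. Periodic Ising models

For a finite graph with couplings $J_{uv}$ and inverse temperature $\beta$, let
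$$Z=\sum_{\sigma\in\{\pm1\}^V}\exp\Big(\beta\sum_{uv\in E}J_{uv}\sigma_u\sigma_v\Big).$$
We write $\theta=\tanh\beta$ throughout.

A *periodic graph* $\mathcal G$ has finitely many spins in each *cell* $v\in\mathbb Z^3$. Its edges join spins in equal or adjacent cells and have couplings $\pm1$. The edges and couplings are invariant under translations. Let $Z_n$ be the partition function of the cells in $\{0,\dots,n-1\}^3$. The free energy is $F_{\mathcal G}(\beta)=\lim n^{-3}\log Z_n$.

A map $J$ from the edges of $\mathbb Z^3$ to $\{-1,0,1\}$ is *periodic* if it is invariant under $p\mathbb Z^3$ for some $p$. Its free energy per site is denoted $F_J(\beta)$, and is $3$-Lipschitz in $\beta$. Deleting an edge changes $\log Z$ by at most $\beta$. Hence a cube whose side $n$ is a multiple of $p$ determines $F_J$ to within $3\beta/n$. Treating each block of side $p$ as one variable turns the model into a translation-invariant pairwise MRF with finite potentials.

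### B. The computational problem

Fix $J$ and a compact interval $I\subset(0,\infty)$. The problem $\text{FREE-ENERGY}(J,I)$ takes a rational $\beta\in I$ in binary and an integer $k$ in unary. It asks for $F_J(\beta)$ to within $\varepsilon=2^{-k}$.

The classes $\mathsf E$ and $\mathsf{NE}$ are deterministic and nondeterministic time $2^{O(n)}$. Let $\mathcal L^*$ consist of the triples $(M,x,T)$, with $T$ in binary, such that the nondeterministic machine $M$ accepts $x$ within $T$ steps. This language lies in $\mathsf{NE}$ and is NEXP-complete. Every language in $\mathsf{NE}$ reduces to it in polynomial time with linear growth in length.

### C. The square-lattice ferromagnet

Let $f(\beta)$ be the free energy of the ferromagnet on $\mathbb Z^2$, and let $m=m(\beta)$ be its magnetization in the plus state. For $\beta$ above the critical value $\beta_c$, we have [6], [23]
$$f=\log2+\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\big(\cosh^22\beta-\sinh2\beta\,(\cos x+\cos y)\big)\,dx\,dy,$$
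$$m=(1-\sinh^{-4}2\beta)^{1/8}.$$
Both are analytic there. On compact subintervals both can be computed to $k$ digits in time polynomial in $k$. For $f$, this holds because the trapezoid rule converges exponentially for analytic periodic integrands.

For a rectangle $\Lambda$ with boundary condition $\omega$, write $Z^\omega_\Lambda$ for the partition function and $m^\omega_\Lambda(v)$ for the mean of $\sigma_v$. We use one standard consequence of the low-temperature cluster expansion [24, Ch. 5]. There are $\beta_*>\beta_c$ and $C,c>0$ such that, for all $\beta\ge\beta_*$,
$$0\le m^+_\Lambda(v)-m\le Ce^{-c\,\mathrm{dist}(v,\Lambda^c)}.\tag{1}$$
The next lemma is proved in Appendix A.

**Lemma 1.** *Let $\beta$ range over a compact subset of $[\beta_*,\infty)$. Uniformly over rectangles $\Lambda$ with sides at most $R$ and over boundary conditions $\omega$:*

*(a) $\log Z^\omega_\Lambda=|\Lambda|f(\beta)+O(R)$, and the same holds with free boundary.*

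*(b) $|m^\omega_\Lambda(v)|\le m^+_\Lambda(v)$, and $\sum_{v\in\Lambda}(m^+_\Lambda(v)-m)=O(R)$.*

*(c) $\sum_{uv}|m^\omega_\Lambda(u)-m^\omega_\Lambda(v)|=O(R^{3/2})$, where the sum is over the edges inside $\Lambda$.*

## III. A problem on three sequences

Fix a language $\mathcal L\in\mathsf{NE}$. From now on, constants may depend on $\mathcal L$ but not on the input $x$, and $x$ is assumed to be sufficiently long.

### A. Computations as words

Let $T$ be a finite set with relations $\mathcal H,\mathcal V\subset T^2$. A word $\tau$ over $T$ is *$N$-legal* if $(\tau_i,\tau_{i+1})\in\mathcal H$ and $(\tau_i,\tau_{i+N})\in\mathcal V$ whenever both letters exist. Appendix B proves the following form of the usual tableau construction.

**Lemma 2.** *There are $T,\mathcal H,\mathcal V$, subsets $T_2\subset T_1\subset T$, and a polynomial-time map $x\mapsto N$ with $\log N=\Theta(|x|)$, such that:*

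*(a) If $(\tau,\tau')\in\mathcal V$, then $\tau\in T_1$ if and only if $\tau'\in T_1$.*

*(b) If $x\in\mathcal L$, there is an $N$-legal word on $\mathbb Z$ of period $N^3$ whose letters lie in $T_1$ exactly on $N\mathbb Z$, and in $T_2$ exactly on $N^3\mathbb Z$.*

*(c) Suppose $\tau_0\dots\tau_q$ is $N$-legal, $q>0$, $\tau_0,\tau_q\in T_2$, and $\tau_i\in T_1$ exactly when $N\mid i$. Then $x\in\mathcal L$.*

### B. The rules

We use three sequences $(a_i)$, $(b_j)$, $(c_s)$ over fixed finite alphabets. For $r=1,2$, their letters contain counters $a_i^r,b_j^r,c_s^r\in\mathbb Z_3$ and determine sets of marked positions $A_r,B_r,C_r$. The remaining contents are as follows.

- The letter $a_i$ contains $\tau_i\in T$, and $i\in A_r$ means $\tau_i\in T_r$.
- The letter $b_j$ contains two mark bits, restricted so that $B_2\subset B_1$, and a flag $u_j\in\{0,1\}$.
- The letter $c_s$ contains two mark bits and $\tau'_s\in T$.

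The *window* $(i,j)$ consists of $a_i,a_{i+1},b_j,b_{j+1},c_{i+j},c_{i+j+1}$. It is *valid* if it obeys these rules.

**(R1)** For each $r$, $a^r_{i+1}=a^r_i+\mathbf 1_{A_r}(i)$, and likewise for $b$ at $j$ and for $c$ at $i+j$. Moreover, $c^r_{i+j}-a^r_i-b^r_j\in\{0,1\}$.

**(R2)** $(\tau_i,\tau_{i+1})\in\mathcal H$.

**(R3)** The flag $u_{j+1}$ equals $1$ if $j\in B_2$, equals $0$ if $j\in B_1\setminus B_2$, and equals $u_j$ otherwise.

**(R4)** If $j\in B_2$, then $\tau'_{i+j}=\tau_i$. If $j\in B_1$ and $u_j=1$, then $(\tau_i,\tau'_{i+j})\in\mathcal V$.

Each condition involves at most three letters, and none depends on $N$. The instance enters only through a parameter $t$ in the cost
$$g_t(i,j)=\big(\mathbf 1_{A_1}(i)-t\big)\big(\mathbf 1_{B_1}(j)-t\big)+\big(\mathbf 1_{A_2}(i)-t^3\big)\big(\mathbf 1_{B_2}(j)-t^3\big).$$
We take
$$t=1/N,\qquad \ell=N^5.$$
A *square* is a translate of $\{0,\dots,\ell-1\}^2$.

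### C. Analysis of the rules

**Lemma 3.** *(a) If $x\in\mathcal L$, there are sequences for which all windows are valid and $g_t$ has average $0$ on every square.*

*(b) If $x\notin\mathcal L$ and all windows of a square are valid, then $g_t$ has average at least $N^{-8}$ on that square.*

*Proof of (a).* Put $N_1=N$, $N_2=N^3$ and $A_r=B_r=C_r=N_r\mathbb Z$. Modulo $3$, let
$$a_i^r=\lceil i/N_r\rceil,\qquad b^r_j=\lceil j/N_r\rceil,\qquad c^r_s=\lceil s/N_r\rceil+1.$$
Let $\tau=\tau'$ be the word of Lemma 2(b). Set $u_j=1$ exactly when $j\bmod N^3\in\{1,\dots,N\}$. All rules hold. Since $N^3\mid\ell$, each factor in $g_t$ has average zero.

*Proof of (b).* Translate the square to the origin, and restrict $A_r$ and $B_r$ to $[0,\ell)$.

**Claim.** *If $U,U'\subset[0,\ell-1)$ are integer intervals of equal length, then $|A_r\cap U|$ and $|B_r\cap U'|$ differ by at most one.*

To see this, regard $\delta(i,j)=c^r_{i+j}-a^r_i-b^r_j$ as an integer in $\{0,1\}$. By (R1),
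$$\delta(i+1,j)-\delta(i,j)=\mathbf 1_{C_r}(i+j)-\mathbf 1_{A_r}(i),$$
because the two sides are congruent modulo $3$ and lie in $\{-1,0,1\}$. The analogous identity holds in $j$. Let $U=[i,i+w)$ and $U'=[j,j+w)$. Summing each identity over $w$ steps from $(i,j)$ and subtracting gives
$$|A_r\cap U|-|B_r\cap U'|=\delta(i,j+w)-\delta(i+w,j).$$
This proves the claim.

Let $p_r=|A_r|/\ell$, $q_r=|B_r|/\ell$, $t_1=t$ and $t_2=t^3$. The claim gives $|p_r-q_r|\le2/\ell$. So the average of $g_t$ is
$$\sum_r(p_r-t_r)(q_r-t_r)\ge\sum_r\Big(\frac{p_r+q_r}2-t_r\Big)^2-2\ell^{-2}.$$
Suppose it is less than $N^{-8}$. Then
$$|p_r-t_r|\le2N^{-4},\qquad|q_r-t_r|\le2N^{-4}.\tag{2}$$
In particular, $A_2$ and $B_2$ each have at least three elements.

Let $j=\min B_2$, let $j'$ be the next element of $B_1$, and put $S=j'-j$. Then $S\le j'\le\ell-2$, and $u_{j'}=1$ by (R3). Applying (R4) at $(i+S,j)$ and at $(i,j')$ gives
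$$(\tau_i,\tau_{i+S})\in\mathcal V\qquad(0\le i<\ell-S).\tag{3}$$
By Lemma 2(a), $A_1$ is a nonempty union of residue classes modulo $S$. Since $p_1$ is small, $S\ge3$.

Suppose $A_1$ contained two classes. Then $[0,S]$ would contain two marks of $A_1$ within an interval of length at most $S-1$. But the $S-1$ positions strictly between $j$ and $j'$ contain no mark of $B_1$, which contradicts the claim.

So there is exactly one class, and $|p_1-1/S|\le1/\ell$. With (2), this gives $|1/S-1/N|\le3N^{-4}$, and hence $S=N$. By (R2) and (3), the part of $\tau$ between two elements of $A_2$ now satisfies Lemma 2(c). Thus $x\in\mathcal L$, a contradiction. ∎

### D. A homogeneous polynomial

Thermal noise will shrink the mean of every bit by the same factor. We therefore express the problem by a polynomial whose monomials all have the same degree.

Represent each letter of the sequences by one bit $s\in\{\pm1\}$ for each of its possible values, with $(1+s)/2$ as the indicator of that value. On a window, let $V$ be the sum of:

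- $(\text{sum of indicators}-1)^2$, for each of the six letters;
- the product of the corresponding indicators, for each pair or triple of values forbidden by the rules.

Then $V$ is a nonnegative integer, and it vanishes exactly when the bits encode a valid window. Write the mark indicators in $g_t$ as sums of letter indicators, and put
$$H_t=V+t^{11}g_t.$$
Using $s^2=1$, we regard $8H_t$ as a multilinear polynomial of degree at most three with coefficients in $\mathbb Z[t]$.

Add four *reference bits* $\rho_i^1,\dots,\rho_i^4$ to $a_i$. Obtain $\widetilde H_t$ from $H_t$ by multiplying each monomial of degree $e$ by $\rho_i^1\cdots\rho_i^{4-e}$. Let $e_4$ denote the fourth elementary symmetric polynomial, and define
$$P_t=K\,e_4(\rho_i^1,\dots,\rho_i^4,\rho_{i+1}^1,\dots,\rho_{i+1}^4)-8\widetilde H_t.$$
Here $K$ is an integer with $K\ge4+4|\widetilde H_t|$ for all bits and all $t\in[0,1]$. The polynomial $P_t$ is multilinear and homogeneous of degree four, with coefficients in $\mathbb Z[t]$.

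**Lemma 4.** *(a) If $x\in\mathcal L$, some assignment of the bits gives $P_t$ average $70K$ on every square.*

*(b) If $x\notin\mathcal L$, every assignment gives $P_t$ average at most $70K-8N^{-19}$ on every square.*

*Proof.* Call a window *locked* if its eight reference bits agree. On a locked window $e_4=70$. There, $(70K-P_t)/8$ equals $H_t$ evaluated after multiplying all bits by the common reference sign. Part (a) now follows from Lemma 3(a), with all reference bits equal to $1$.

On an unlocked window $e_4\le68$, so $(70K-P_t)/8\ge1$. Thus $(70K-P_t)/8\ge-O(N^{-11})$ on every window. The bound improves to $1-O(N^{-11})$ on a window that is unlocked, or that has $V\ge1$ after the sign change. If the square contains such a window, the average is at least $N^{-10}-O(N^{-11})\ge N^{-19}$.

Otherwise, all reference bits of the square agree. After a global sign change, the bits encode sequences with valid windows. Lemma 3(b) then bounds the average below by $N^{-11}N^{-8}$. ∎

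## IV. The periodic graph

### A. Couplings that cancel

Consider a finite Ising network with two terminals $s,s'$. Summing over its other spins gives a positive constant times $1+\xi ss'$. We call $\xi$ the *transmission* of the network. An edge with coupling $\pm1$ has transmission $\pm\theta$. Transmissions multiply in series, and their inverse hyperbolic tangents add in parallel.

A *link* consists of an edge of coupling $-1$ in parallel with two paths of $D\ge2$ edges of coupling $+1$. Its transmission $\xi$ satisfies
$$\operatorname{artanh}\xi=2\operatorname{artanh}(\theta^D)-\beta.$$
Define $t(\beta)=\theta\xi$. A *chain of order $q$* alternates $q+1$ edges of coupling $+1$ with $q$ links, in series. Its transmission is $\theta t^q$. Reversing the sign of its first edge gives $-\theta t^q$.

**Lemma 5.** *For some $D$ there is $\beta_0>\beta_*$ with $t(\beta_0)=0$ and $t'(\beta_0)>0$.*

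*Proof.* The two paths together have transmission $y=2\theta^D/(1+\theta^{2D})$, and $\xi=(y-\theta)/(1-y\theta)$. We have
$$y-\theta=\frac{\theta^D\,(2-\chi(\theta))}{1+\theta^{2D}},\qquad\chi(\theta)=\theta^{1-D}+\theta^{1+D}.$$
The function $\chi$ is strictly convex, tends to infinity at $0$, and has $\chi(1)=\chi'(1)=2$. So $\chi=2$ has exactly one root in $(0,1)$, and $\chi'<0$ there. For fixed $\theta<1$ we have $\chi(\theta)\to\infty$ as $D\to\infty$, so the root tends to $1$. ∎

Fix such a $D$. Fix also an interval $I_0\subset[\beta_*,\infty)$ with rational endpoints, containing $\beta_0$ in its interior, on which $t'$ is bounded below by a positive constant. For large $N$ there is a unique $\beta_N\in I_0$ with $t(\beta_N)=1/N$. Bisection computes $k$ digits of it in time polynomial in $k+\log N$.

### B. Four-spin terms

For $\eta=\pm1$ and an integer $q\ge0$, the *$(\eta,q)$-gadget* has four terminals $s_1,\dots,s_4$ and four hub spins. The hubs correspond to the vectors $\zeta\in\{\pm1\}^4$ with $\zeta_4=1$ and $\zeta_1\zeta_2\zeta_3=-\eta$. Hub $\zeta$ is joined to each $s_r$ by a chain of sign $\zeta_r$. That chain has order $50+q$ for $r=1$ and order $50$ otherwise.

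**Lemma 6.** *For small $t$, summing over the internal spins of the gadget gives $\exp(\kappa+\gamma\,s_1s_2s_3s_4)$, where $\kappa$ and $\gamma$ depend only on $\beta$ and the gadget, and*
$$\gamma=8\eta\,\theta^4t^{200+q}\big(1+O(t^{100})\big).$$

*Proof.* Let $x_1=\theta t^{50+q}$ and $x_2=x_3=x_4=\theta t^{50}$. Up to an additive constant, hub $\zeta$ contributes $W(y)$ to the logarithm, where $y_r=\zeta_rx_rs_r$ and
$$W(y)=\log\frac12\sum_{\sigma=\pm1}\prod_r(1+\sigma y_r)=\log\big(1+e_2(y)+e_4(y)\big).$$
The coefficient of $y_1y_2y_3y_4$ in the power series of $W$ is $1-6/2=-2$.

Since $W$ is even, the sum over the four hubs is half the sum over all eight $\zeta$ with product $-\eta$. Under this summation:

- a monomial with all exponents even gets the factor $4$, and does not depend on $s$;
- a monomial with all exponents odd gets the factor $-4\eta$, and is proportional to $s_1s_2s_3s_4$;
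- every other monomial cancels.

Hence $\gamma=8\eta\,x_1x_2x_3x_4\big(1+O(\max_rx_r^2)\big)$. ∎

### C. Construction

Write $P_t$ as a finite sum of *terms* $\eta\,t^q s_1s_2s_3s_4$ with $\eta=\pm1$, repeating terms as needed. Cells have coordinates $(i,j,z)$. The graph $\mathcal G$ is built in three steps.

1. **Planes.** For each bit of each $a_{i_0}$, including the reference bits, place a spin in every cell with $i=i_0$. For each bit of each $b_{j_0}$, do the same in the cells with $j=j_0$. For each bit of each $c_s$, do the same in the cells with $i+j\in\{s,s+1\}$. Join spins of the same bit in adjacent cells by edges of coupling $+1$. The spins of one bit form a *plane*.

2. **Ports.** Attach to each plane spin, by one edge, a complete binary tree in the same cell, with all couplings $+1$. The leaves are called *ports*. They lie at a common distance $h$ from the plane spin, where $h$ is large enough for step 3.

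3. **Terms.** The cell $v=(i,j,z)$ *reads* the window $(i,j)$. It uses the spins of $a_i,b_j,c_{i+j}$ in $v$, those of $a_{i+1},c_{i+j+1}$ in $v+(1,0,0)$, and those of $b_{j+1}$ in $v+(0,1,0)$. For each term, place its $(\eta,q)$-gadget in $v$. Take as terminals one port of each of the term's four spins. Choose the ports in a translation-invariant way, using none twice.

The graph $\mathcal G$ is periodic, has maximum degree $5$, and depends only on $\mathcal L$.

Every plane is a copy of the ferromagnet on $\mathbb Z^2$; a plane of the third kind is a monotone staircase times $\mathbb Z$. A box of side $R$ meets $O(R)$ planes, each in a rectangle with sides at most $2R$.

## V. Analysis of the free energy

In this section $\beta=\beta_N$, so that $t=1/N$. Put
$$\lambda=8\theta^4N^{-200},\qquad L=\lambda\,\theta^{4h}m^4.$$
Both quantities are of order $N^{-200}$.

**Theorem 1.** *There is a function $F_0(\beta)$, computable to $k$ digits in time polynomial in $k$ near $\beta_0$, such that*
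$$x\in\mathcal L\ \Longrightarrow\ F_{\mathcal G}(\beta_N)\ge F_0(\beta_N)+70KL-O(\lambda N^{-20}),$$
$$x\notin\mathcal L\ \Longrightarrow\ F_{\mathcal G}(\beta_N)\le F_0(\beta_N)+70KL-8LN^{-19}+O(\lambda N^{-20}).$$

### A. Some preliminaries

Let $\mu$ be the Gibbs measure of the planes and trees alone, in the box of side $n$. Under $\mu$, distinct planes together with their trees are independent. Let $Y_v$ be the sum, over the gadgets of cell $v$, of $\eta t^q$ times the product of the four terminals. Then $|Y_v|=O(1)$.

Sum over the internal spins of the gadgets using Lemma 6. In the partition function of $\mu$, each tree edge contributes a factor $2\cosh\beta$, and Lemma 1(a) evaluates each plane. Gadgets cut by the boundary contribute $O(n^2)$ to the logarithm. We obtain
$$\log Z_n=n^3F_0(\beta)+\log\mathbb E_\mu\exp\Big(\lambda\sum_vY_v\Big)+O(n^3\lambda N^{-100})+O(n^2),\tag{4}$$
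where $v$ ranges over the cells whose gadgets lie in the box, and
$$F_0(\beta)=\nu f(\beta)+\nu'\log(2\cosh\beta)+\sum\kappa(\beta).$$
Here $\nu$ and $\nu'$ count the plane spins and tree edges of one cell, and the last sum is over the gadgets of one cell. Each $\kappa$ is the average of two log-partition functions of a fixed finite graph. So $F_0$ is computable as claimed.

We will apply the following observation to measures obtained from $\mu$ by imposing boundary conditions on the planes. Under such a measure the planes are still independent. If a plane spin $w$ has mean $M(w)$, each of its ports has mean $\theta^hM(w)$. The four terminals of a gadget belong to four different planes. Therefore
$$\mathbb E\,Y_v=\theta^{4h}P_t(M;v),\tag{5}$$
where $P_t(M;v)$ denotes $P_t$ evaluated on the means of the spins that $v$ reads.

### B. Proof of Theorem 1: lower bound

Let $x\in\mathcal L$, and let $s_\pi$ be the sign that Lemma 4(a) assigns to the bit of plane $\pi$. Let $\mu^s$ be the measure in which each plane has constant boundary condition $s_\pi$. This adds $O(n^2)$ bounded terms to the energy, so $\mu\ge e^{-O(n^2)}\mu^s$ pointwise. By Jensen's inequality,
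$$\log\mathbb E_\mu\exp\Big(\lambda\sum_vY_v\Big)\ge\lambda\sum_v\mathbb E_{\mu^s}Y_v-O(n^2).$$

By Lemma 1(b), the means of the plane spins differ from $s_\pi m$ by $O(n^2)$ in total. Take $n$ to be a multiple of $\ell$. By (5), homogeneity and Lemma 4(a), the right side is at least $70KLn^3-O(n^2)$. Substituting in (4) and letting $n\to\infty$ gives the first assertion.

### C. Proof of Theorem 1: upper bound

Let $x\notin\mathcal L$. Put $R=N^{50}$ and take $n\equiv1\pmod{R+1}$. Call a cell a *wall* if one of its coordinates is divisible by $R+1$. The other cells form cubes of side $R$.

Only $O(n^3/R)$ of the $Y_v$ involve a wall cell, and we bound these pointwise. For a cube $\mathcal B$, let $X_{\mathcal B}$ be the sum of those $Y_v$ that involve only cells of $\mathcal B$. Condition $\mu$ on all spins in the walls, and write $\mathbb E'$ for the conditional expectation. The variables $X_{\mathcal B}$ are then independent, and each is $O(R^3)$. Hoeffding's lemma gives
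$$\log\mathbb E'e^{\lambda X_{\mathcal B}}\le\lambda\,\mathbb E'X_{\mathcal B}+O(\lambda^2R^6).\tag{6}$$

**Claim.** *For every configuration of the walls,*
$$\mathbb E'X_{\mathcal B}\le R^3\theta^{4h}m^4\,(70K-8N^{-19})+O(\ell R^{5/2}).$$

*Proof.* Inside $\mathcal B$, each plane is a rectangle with some boundary condition. Let $M(w)$ be the conditional mean of a plane spin $w$. Let $M^+(w)$ be its mean under plus boundary conditions on the same rectangle.

At each height $z$, tile $\mathcal B$ with horizontal $\ell\times\ell$ squares $Q$. Keep those whose $(\ell+1)\times(\ell+1)$ extension $Q^+$, in the positive $i$ and $j$ directions, lies in $\mathcal B$. This omits $O(\ell R^2)$ cells.

If a plane $\pi$ meets $Q^+$, it does so in a path. Put
$$\Delta_{\pi,Q}=\sum_{ww'}|M(w)-M(w')|+\sum_w\big(M^+(w)-m\big),$$
where the sums run over the edges and the spins of that path. Choose one spin $w_0$ of the path, and let $y_\pi$ be the point of $[-m,m]$ nearest to $M(w_0)$. Since $|M|\le M^+$, we have $|M(w)-y_\pi|\le\Delta_{\pi,Q}$ along the whole path. At most $2\ell$ cells of $Q$ read any one plane. Hence
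$$\sum_{v\in Q}P_t(M;v)\le\sum_{v\in Q}P_t(y;v)+O(\ell)\sum_\pi\Delta_{\pi,Q}.\tag{7}$$

The first sum on the right is affine in each $y_\pi$. It is therefore largest at a point where every $y_\pi=\pm m$. By homogeneity and Lemma 4(b), it is at most $\ell^2m^4(70K-8N^{-19})$.

Each spin and each edge lies in at most four of the sets $Q^+$. Applying Lemma 1(b) and (c) to the $O(R)$ planes that meet $\mathcal B$ gives
$$\sum_Q\sum_\pi\Delta_{\pi,Q}=O(R^{5/2}).$$
Summing (7) over $Q$ and using (5) proves the claim. ∎

Insert the claim in (6), sum over the cubes, and average over the walls. This gives
$$\limsup_n\ n^{-3}\log\mathbb E_\mu\exp\Big(\lambda\sum_vY_v\Big)\le L\,(70K-8N^{-19})+O\big(\lambda\,(R^{-1}+\ell R^{-1/2}+\lambda R^3)\big).$$
Here $\ell R^{-1/2}=N^{-20}$ and $\lambda R^3=O(N^{-50})$. Together with (4), this proves Theorem 1. ∎

## VI. Hardness on the cubic lattice

**Theorem 2.** *For every $\mathcal L\in\mathsf{NE}$ there are a periodic map $J$ from the edges of $\mathbb Z^3$ to $\{-1,0,1\}$, a compact interval $I\subset(0,\infty)$ and a constant $C$ with the following property. From every sufficiently long $x$ one can compute, in polynomial time, rationals $\beta_x\in I$ and $\alpha_x$ with $O(|x|)$ bits such that*
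$$F_J(\beta_x)\ge\alpha_x+2^{-C|x|}\ \text{ if }x\in\mathcal L,\qquad F_J(\beta_x)\le\alpha_x-2^{-C|x|}\ \text{ if }x\notin\mathcal L.$$
*In particular, for $\mathcal L=\mathcal L^*$, the problem $\text{FREE-ENERGY}(J,I)$ is NEXP-hard.*

We first record the consequences for running time. All times below may be multiplied by a polynomial in the input length.

**Corollary 1.** *Let $J$ and $I$ correspond to $\mathcal L^*$, and consider deterministic algorithms for $\text{FREE-ENERGY}(J,I)$.*

*(a) For some $c>0$, no algorithm runs in time $O(\varepsilon^{-c})$.*

*(b) If some algorithm runs in time $\varepsilon^{-O(1)}$, then $\mathsf E=\mathsf{NE}$, and hence $\mathsf{EXP}=\mathsf{NEXP}$.*

*(c) If $\mathsf{NE}\not\subset\mathsf{DTIME}(2^{2^{\delta n}})$ for some $\delta>0$, then for some $c>0$ no algorithm runs in time $O(2^{\varepsilon^{-c}})$.*

*Proof.* By Section II-B and Theorem 2, an instance of length $n$ of any language in $\mathsf{NE}$ is decided by one query with $\varepsilon=2^{-O(n)}$. This gives (b) and (c). For (a), apply it to a language in $\mathsf E\setminus\mathsf{DTIME}(2^n)$, which exists by the time hierarchy theorem. ∎

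The same statements hold in every dimension $d>3$, by stacking uncoupled copies. In dimension $d\le2$, the partition function of a box is computable in polynomial time [2]. So, if $\mathsf E\ne\mathsf{NE}$, all periodic Ising models of this kind on $\mathbb Z^d$ admit time $\varepsilon^{-O(1)}$ if and only if $d\le2$.

### A. Embedding

**Lemma 7.** *There are integers $p$ and $D'$ such that $\mathcal G$, with every edge replaced by a path of exactly $D'$ edges, is a subgraph of $\mathbb Z^3$. Translation by $v$ in $\mathcal G$ corresponds to translation by $pv$ in $\mathbb Z^3$.*

*Proof.* Place the finitely many spins of one cell at distinct rational points of the torus $\mathbb R^3/\mathbb Z^3$. Draw each edge as a simple axis-parallel polygonal curve with rational corners, whose lift joins the required cells. Degrees are at most $5$, so the curves can leave each spin in distinct directions. In three dimensions they can be taken disjoint apart from common endpoints.

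For each curve, choose a small cube that meets the drawing only in one straight piece of that curve, passing through its center. Choose these cubes disjoint.

Now scale by a large $p$ for which all corners and endpoints have even coordinates. The curves become lattice paths of even length $O(p)$, and the small cubes have side $\Omega(p)$. A meander inside its cube lengthens a path by any even amount up to $\Omega(p^2)$. So all lengths can be made equal. ∎

### B. Proof of Theorem 2

On each path of Lemma 7, give one edge the coupling of the original edge, and give the others coupling $+1$. Give all remaining edges of $\mathbb Z^3$ coupling $0$. This defines $J$.

Relate $\beta'$ to $\beta$ by $(\tanh\beta')^{D'}=\tanh\beta$. Summing over the interior spins of the paths and over the unused spins gives
$$p^3F_J(\beta')=F_{\mathcal G}(\beta)+n_E\log\frac{2^{D'-1}\cosh^{D'}\beta'}{\cosh\beta}+n_0\log2.\tag{8}$$
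Here $n_E$ is the number of edges of $\mathcal G$ per cell, and $n_0$ is the number of unused sites per period. Let $I$ be the image of $I_0$ under $\beta\mapsto\beta'$.

Given $x$, compute $N$ and consider the threshold
$$F_0(\beta_N)+70KL-4LN^{-19}.$$
By Theorem 1, $F_{\mathcal G}(\beta_N)$ exceeds this threshold by $\Omega(N^{-219})$ if $x\in\mathcal L$. It falls short by $\Omega(N^{-219})$ otherwise. Identity (8) turns this into a threshold for $F_J(\beta_N')$ with a margin of the same order.

Let $\beta_x$ and $\alpha_x$ be rationals with $O(\log N)$ bits that approximate $\beta_N'$ and this threshold to within $N^{-220}$. Both are computable in time polynomial in $\log N$. Since $F_J$ is $3$-Lipschitz, the margin remains at least $N^{-220}$ for large $N$. Finally, $\log N=\Theta(|x|)$. ∎

## VII. Conclusion

Block decomposition shows that the free energy of a periodic MRF can always be computed. We have shown that doing so is intractable for a single three-dimensional Ising model on a bounded range of temperatures. In particular, that model has no solution that can be evaluated to $k$ digits in time $2^{o(k)}$, uniformly on that range.

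The result has three limits. First, the temperature is part of the input, and the hard temperatures accumulate at one point. We do not prove that $F_J(\beta)$ is hard for one fixed $\beta$, which would be the full analogue of [12], [13]. Second, our period is very large and the exponent $c$ is small, so we neither treat the uniform ferromagnet nor match the exponent in the upper bound $2^{O(\varepsilon^{-2})}$. Third, for general finite-valued MRFs on $\mathbb Z^2$ the question remains open, because our storage planes need a third dimension.

## References

[1] K. Jung and D. Shah, "Local approximate inference algorithms," arXiv:cs/0610111.

[2] M. E. Fisher, "On the dimer solution of planar Ising models," *J. Math. Phys.* 7, 1966.

[3] M. Jerrum and A. Sinclair, "Polynomial-time approximation algorithms for the Ising model," *SIAM J. Comput.* 22, 1993.

[4] D. Gamarnik and D. Katz, "Sequential cavity method for computing free energy and surface pressure," *J. Stat. Phys.* 137, 2009.

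[5] T. Helmuth, W. Perkins and G. Regts, "Algorithmic Pirogov–Sinai theory," arXiv:1806.11548.

[6] L. Onsager, "Crystal statistics I," *Phys. Rev.* 65, 1944.

[7] F. Barahona, "On the computational complexity of Ising spin glass models," *J. Phys. A* 15, 1982.

[8] S. Istrail, "Statistical mechanics, three-dimensionality and NP-completeness I," *STOC*, 2000.

[9] B. M. McCoy, "Algebra versus analysis in statistical mechanics and quantum field theory," arXiv:cond-mat/0012193.

[10] A. Sly and N. Sun, "Counting in two-spin models on $d$-regular graphs," *Ann. Probab.* 42, 2014.

[11] D. Gottesman and S. Irani, "The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems," *FOCS*, 2009.

[12] D. Aharonov and S. Irani, "Hamiltonian complexity in the thermodynamic limit," arXiv:2107.06201.

[13] J. D. Watson and T. S. Cubitt, "Computational complexity of the ground state energy density problem," arXiv:2107.05060.

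[14] H. Fawzi, O. Fawzi and S. O. Scalet, "A subpolynomial-time algorithm for the free energy of one-dimensional quantum systems in the thermodynamic limit," arXiv:2209.14989.

[15] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. Math.* 171, 2010.

[16] L. Stockmeyer, "On approximation algorithms for #P," *SIAM J. Comput.* 14, 1985.

[17] P. Gács and J. Reif, "A simple three-dimensional real-time reliable cellular array," *J. Comput. Syst. Sci.* 36, 1988.

[18] A. van Enter, J. Miękisz and M. Zahradník, "Nonperiodic long-range order for fast-decaying interactions at positive temperatures," *J. Stat. Phys.* 90, 1998.

[19] M. E. Fisher, "Transformations of Ising models," *Phys. Rev.* 113, 1959.

[20] G. De las Cuevas and T. S. Cubitt, "Simple universal models capture all classical spin physics," *Science* 351, 2016.

[21] J. Kari, "A small aperiodic set of Wang tiles," *Discrete Math.* 160, 1996.

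[22] J. L. Lebowitz, "Coexistence of phases in Ising ferromagnets," *J. Stat. Phys.* 16, 1977.

[23] G. Benettin, G. Gallavotti, G. Jona-Lasinio and A. L. Stella, "On the Onsager–Yang value of the spontaneous magnetization," *Commun. Math. Phys.* 30, 1973.

[24] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*, Cambridge University Press, 2017.

## Appendix A: Proof of Lemma 1

For (a), tile $\mathbb Z^2$ by copies of $\Lambda$. Deleting the edges between copies changes the log-partition function by $O(R)$ per copy, and so does imposing a boundary condition. This argument applies on any bounded range of $\beta$. Part (b) follows from monotonicity in the boundary condition, spin-flip symmetry and (1).

For (c), let $\sigma$ and $\sigma'$ be independent samples with boundary conditions $+$ and $\omega$. For an edge $uv$ inside $\Lambda$, put
$$d_{uv}=\mathbb E[\sigma_u\sigma_v-\sigma'_u\sigma'_v].$$
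Condition on the products $z_w=\sigma_w\sigma'_w$. Then $\sigma$ is an Ising model with nonnegative couplings and nonnegative fields. Griffiths' first inequality [24, Ch. 3] says that products of spins have nonnegative mean in such a model. Hence
$$\mathbb E\big[(1\pm z_u)(1-z_uz_v)\,\sigma_u\sigma_v\big]\ge0.$$
Expanding gives Lebowitz's inequality [22]:
$$d_{uv}\ge\big|m^\omega_\Lambda(u)\,m^+_\Lambda(v)-m^+_\Lambda(u)\,m^\omega_\Lambda(v)\big|.$$
Consequently,
$$m\,\big|m^\omega_\Lambda(u)-m^\omega_\Lambda(v)\big|\le d_{uv}+\big(m^+_\Lambda(u)-m\big)+\big(m^+_\Lambda(v)-m\big).$$
Since $m$ is bounded below, part (b) reduces the claim to $\sum d_{uv}=O(R^{3/2})$.

The function $\beta\mapsto\log Z^\omega_\Lambda$ is convex, so its derivative lies between its two difference quotients with any step $\delta$. By (a) and the smoothness of $f$ above $\beta_c$, for small $\delta$ that derivative equals
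$$|\Lambda|f'(\beta)+O(R^2\delta+R/\delta).$$
Take $\delta$ to be a small constant times $R^{-1/2}$. The derivatives for $+$ and for $\omega$ then differ by $O(R^{3/2})$. Their difference is $\sum d_{uv}$ plus $O(R)$ from the boundary edges. This proves (c). ∎

## Appendix B: Proof of Lemma 2

Let $N$ have binary expansion $1x0^{k_0(|x|+1)}$, where $k_0$ is a large constant. Consider a one-tape nondeterministic machine started on the first of $N$ blank cells, with both ends marked. It counts the cells in $O(N\log N)$ steps and recovers $x$. It then simulates a nondeterministic machine for $\mathcal L$, which takes time and space $o(N)$ when $k_0$ is large. If that machine accepts, the head returns to the first cell and idles in an accepting state. So an accepting run exists exactly when $x\in\mathcal L$, and then one exists with fewer than $N^2$ steps.

Write successive configurations as rows of length $N$, and concatenate the rows. A letter of $T$ records:

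- a tape symbol;
- whether its cell is first or last in the row, and whether the row is *initial*;
- the state and the chosen transition, if the head is present;
- the state and the side from which the head is about to enter the cell, if it does.

No letter lets the head enter or leave through an end of the row. Letters of an initial row are blank, and hold the head, in the start state, exactly when they are first. Let $T_1$ be the set of first letters, and let $T_2$ be the set of first letters of initial rows.

The relation $\mathcal H$ requires that a letter is last exactly when its successor is first. Within a row, it also requires neighbors to agree on the initial flag and on any head movement between them.

The relation $\mathcal V$ preserves membership in $T_1$, which gives (a). If the later letter is not initial, $\mathcal V$ requires its tape symbol and head state to be those resulting from the earlier letter. If the later letter is in $T_2$, $\mathcal V$ requires the earlier one to hold the head in the accepting state.

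For (b), pad an accepting run to $N^2$ rows and repeat it. For (c), we may assume that $q$ is the first positive index with $\tau_q\in T_2$. The first row is the initial configuration. By induction, each later row before position $q$ follows from its predecessor by one step of the machine. The last of these rows is accepting, because $(\tau_{q-N},\tau_q)\in\mathcal V$. Hence $x\in\mathcal L$. ∎
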